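# Integer Dual Solutions of Implicit TDI Systems Can Be Hard to Find, Even When Every Inequality Is a Facet

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a totally dual integral (TDI) system with integer data that is listed explicitly, an integer optimal dual solution can be found in polynomial time. For a system given by a separation oracle, a fractional one can. We show that these two results cannot be combined. We construct integer packing polytopes in $\mathbb R^n$, not 0-1 polytopes, whose facet inequalities have 0-1 coefficients and form a TDI system. Finding an integer optimal dual solution for the all-ones objective function takes $2^{\Omega(n)}$ oracle calls, even with randomization. The problem is NP-hard when the polytope is given by a compact extended formulation. Finally, all polynomial classes of integer TDI systems for full-dimensional polytopes admit polynomial algorithms for integer dual solutions if and only if all total NP search problems are polynomially solvable.

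## 1. INTRODUCTION

A rational system $Ax\le b$ is *totally dual integral* (TDI) when $\min\{yb: yA=c,\ y\ge0\}$ is attained by an integer vector for each integer $c$ that makes the minimum finite. Edmonds and Giles [8] proved that a TDI system with integer $b$ defines an integer polyhedron. Giles and Pulleyblank [9] proved that every integer polyhedron has such a system, and asked for the smallest one. For a full-dimensional polyhedron and integer coefficients, Schrijver [16] showed that it is unique.

The best situation is that the facet inequalities are already TDI. Three instances are named in [9]: matchings, intersections of integer polymatroids, and stable sets of perfect graphs. In all three, both sides of the resulting min-max relation can be computed in polynomial time [5, 10], but the algorithms for the dual side use special structure. The general tools are the following.

**THEOREM 1.1.** *Let $Ax\le b$ be an integer system defining a full-dimensional polytope, and let $c$ be an integer vector.*

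(a) (Chandrasekaran [3]; see [17, Chapter 22].) *If the system is TDI and is listed explicitly, an integer optimal dual solution can be found in polynomial time.*

(b) (Grötschel, Lovász and Schrijver [10, Chapter 6].) *If the system is given by an oracle returning violated inequalities, together with a bound on the encoding length of an inequality, then an optimal vertex and a basic optimal dual solution can be found in oracle-polynomial time.*

Combinatorial TDI systems usually have exponentially many inequalities, so (a) is of no use for them, and the solution in (b) may be fractional. One would like a common extension, saying that total dual integrality and efficient separation together yield integer dual solutions. We show that there is none, even when every inequality defines a facet.

Call $x\ge0,\ Ax\le b$ a *packing system* if $A$ is a 0-1 matrix without zero columns and $b$ is a positive integer vector. Call it *minimal* if no inequality is redundant. A *separation oracle* will return a most violated inequality, if there is one. A dual solution is presented by listing its nonzero multipliers with their inequalities. In Sec. 4 we prove the following for minimal TDI packing systems in $n$ variables.

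- Finding an integer optimal dual solution for the all-ones objective function can take $2^{\Omega(n)}$ oracle calls, even with randomization (Theorem 4.1).
- For deterministic algorithms and objective functions in $\{0,1,2\}^n$, an exponential bound remains after any list of valid integer inequalities of subexponential total length is added (Theorem 4.2).
- The problem is NP-hard when a compact extended formulation replaces the oracle (Theorem 4.3).
- Every total NP search problem, such as factoring, reduces to the problem for some polynomial class of these systems. Together with an upper bound this gives an equivalence (Theorem 4.4).

The closest earlier results concern recognition. Testing an explicit integer system for total dual integrality is coNP-complete [6, 15]; see also [2]. Sebő [18] showed that it is hard to test membership in the minimal Hilbert basis of a cone. In our examples, by contrast, the relevant Hilbert basis consists of the extreme rays, and it is easy to recognize its members and to optimize over them.

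Our oracle bounds use the matroids with which Lovász [13] and Jensen and Korte [11] proved that matroid parity is intractable. The new step, in Sec. 3, is to embed that problem in a system which is TDI as soon as the problem has a solution. Sec. 2 contains two lemmas needed for this.

## 2. BOXES AND SUBCUBES

Let $E$ be a finite set. We write $\chi^S$ for the incidence vector of $S\subseteq E$, $x(S)$ for $\sum_{e\in S}x_e$, and $\|\cdot\|$ for the $\ell_1$-norm. A *box* is a nonempty set $\{u\in\mathbb R^E: l\le u\le h\}$ with $l$ and $h$ integer. A *subcube* is a family $\{S: C\subseteq S\subseteq D\}$, where $C\subseteq D\subseteq E$. For a nonempty family $\mathcal F$, let $P(\mathcal F)$ be the convex hull of its incidence vectors. If $\mathcal F$ is a subcube, then $P(\mathcal F)$ is a box.

We call $\mathcal F$ *roundable* if, for every integer $k\ge0$,

(R1) the intersection of $kP(\mathcal F)$ with any box is an integer polytope, and

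(R2) every integer point of $kP(\mathcal F)$ is a sum of $k$ incidence vectors of members of $\mathcal F$.

The bases of a matroid form a roundable family; see [7] for (R1) and [1] for (R2). So do the unions of blocks of a partition of $E$. In that case $kP(\mathcal F)$ consists of the vectors in $[0,k]^E$ that are constant on each block, and both properties are immediate.

**LEMMA 2.1.** *Let $\mathcal F$ be roundable, let $k\ge0$ be an integer, let $B_1,\dots,B_s$ be boxes, and let $c\in\mathbb Z^E$. For every $u\in kP(\mathcal F)+B_1+\dots+B_s$ there is a vector $u'$ with $\|c-u'\|\le\|c-u\|$ which is the sum of $k$ incidence vectors of members of $\mathcal F$ and one integer point from each $B_j$.*

*Proof.* The set $B=B_1+\dots+B_s$ is a box. Let
$$f(v)=\min\{\|c-v-w\|: w\in B\}.$$
Then $f$ is a sum of functions of single coordinates, each piecewise linear with integer breakpoints. Write $u=v+w$ with $v\in kP(\mathcal F)$ and $w\in B$. Since $f$ is affine on the box between $\lfloor v\rfloor$ and $\lceil v\rceil$, (R1) gives an integer $v'\in kP(\mathcal F)$ with $f(v')\le f(v)\le\|c-u\|$.

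The minimum defining $f(v')$ is attained at an integer $w'\in B$. Working coordinate by coordinate, we can split $w'$ into integer points of $B_1,\dots,B_s$. Take $u'=v'+w'$ and apply (R2) to $v'$. ∎

Now let $E$ be the disjoint union of a nonempty set $E_0$ and a possibly empty set $E_1$ which is partitioned into pairs. For each union $R\subseteq E_1$ of these pairs, we call
$$v_R=\chi^{E_0}+2\chi^R$$
a *target*. When $E_1=\emptyset$, the only target is the all-ones vector.

**LEMMA 2.2.** *There is an explicit list of $2|E_0|+\frac72|E_1|$ pairs of subcubes $(\mathcal A,\mathcal B)$ with the following property. A vector $v\in\{0,1,2\}^E$ equals $\chi^S+\chi^T$ with $S\in\mathcal A$ and $T\in\mathcal B$ for some listed pair if and only if $v$ is not a target.*

*Proof.* For $D\subseteq E$ and a pattern $\pi\in\{0,1,2\}^D$, put
$$\mathcal A=\{S: S\cap D=\{e:\pi_e\ge1\}\},\qquad \mathcal B=\{T: T\cap D=\{e:\pi_e=2\}\}.$$
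The sums $\chi^S+\chi^T$ are exactly the vectors in $\{0,1,2\}^E$ that agree with $\pi$ on $D$. List these subcubes for the patterns $0$ and $2$ on each element of $E_0$, and for the seven patterns other than $(0,0)$ and $(2,2)$ on each pair of $E_1$. ∎

## 3. PACKING POLYTOPES WITH TDI FACET SYSTEMS

An *instance* consists of a matroid on a set $E$, a partition of $E$ into blocks, and a proper subset $E_1\subset E$ which is a union of two-element blocks. Put $m=|E|$ and $E_0=E\setminus E_1$. A *block basis* is a basis which is a union of blocks. The letter $R$ always denotes a union of blocks contained in $E_1$. The instance is *complete* if for every $R$ there is a block basis $S$ with $S\cap E_1=R$. Only Theorem 4.2 needs $E_1\ne\emptyset$.

Let $\mathcal A_1$ be the family of bases and $\mathcal B_1$ the family of unions of blocks. Let $(\mathcal A_i,\mathcal B_i)$, $i=2,\dots,q$, be the pairs of subcubes from Lemma 2.2. We use variables $x\in\mathbb R^E$ and $t_1,\dots,t_{q+1}$, and abbreviate $t_1+\dots+t_{q+1}$ to $\tau$. The system $\Sigma$ of the instance is
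$$
\begin{aligned}
x(S)+t_i&\le0 &&(1\le i\le q,\ S\in\mathcal A_i), &&\qquad(A_i)\\
x(T)+\tau-t_i&\le0 &&(1\le i\le q,\ T\in\mathcal B_i), &&\qquad(B_i)\\
-t_i&\le4mi &&(1\le i\le q+1), &&\qquad(L_i)\\
-1\le x_e&\le1 &&(e\in E).
\end{aligned}
$$
It has $n=m+q+1$ variables, so $n=3m+2$ when $E_1=\emptyset$. We call the inequalities of types $(A_i)$ and $(B_i)$ the *set rows*. Their coefficient vectors are distinct 0-1 vectors.

Let $c_R$ be the objective function $v_Rx+\tau$. When $E_1=\emptyset$, this is the all-ones objective function.

**THEOREM 3.1.** *For every instance the following hold.*

(a) *After an integer translation, $\Sigma$ is a minimal packing system with right-hand sides $O(n^3)$. It defines an integer polytope.*

(b) *The maximum of $c_R$ is $0$. The integer optimal dual solutions for $c_R$ correspond bijectively to the block bases $S$ with $S\cap E_1=R$. The solution for $S$ gives multiplier $1$ to the row $(A_1)$ of $S$ and to the row $(B_1)$ of $(E_0\setminus S)\cup R$, and $0$ to all other rows.*

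(c) *$\Sigma$ is TDI if and only if the instance is complete.*

(d) *Given the pairs of subcubes and the blocks, a most violated inequality of $\Sigma$ can be found by one run of the matroid greedy algorithm and polynomially many further operations.*

A translation does not change the optimal dual solutions, so we may work with $\Sigma$ as written. The proof requires two lemmas. The first explains the choice of the right-hand sides $4mi$.

**LEMMA 3.2.** *At every solution of $\Sigma$ the following hold.*

(a) *If $(L_i)$ is tight, where $i\le q$, then no row $(A_i)$ is tight.*

(b) *If $(L_{q+1})$ is tight, then no row $(B_i)$ is tight for any $i$.*

(c) *If $(L_i)$ and a row $(B_i)$ are tight, then there is no $j\ne i$ for which a row $(B_j)$ is tight together with $(L_j)$ or with a row $(A_j)$.*

*Proof.* We have $|x(S)|\le m$ for all $S$, which gives (a). It also gives $t_j\le m$ for $j\le q$, by $(A_j)$. So in case (b) the left-hand side of a row $(B_i)$ is at most $qm-4m(q+1)<0$.

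For (c), suppose that a row $(B_j)$ is tight, so that $|\tau-t_j|\le m$. If $(L_j)$ is tight too, then $|\tau+4mj|\le m$. If a row $(A_j)$ is tight too, then $|\tau|\le2m$. For $j\neq i$, both are incompatible with $|\tau+4mi|\le m$. ∎

The sum of a row $(A_i)$ and a row $(B_i)$ is $(\chi^S+\chi^T)x+\tau\le0$. Hence Lemma 2.2 gives:

(∗) *If $v\in\{0,1,2\}^E$ is not a target, then $vx+\tau\le0$ is the sum of two set rows.*

For $e\in E_0$, a target $v_R$ is the average of the nontargets $v_R\pm\chi^{\{e\}}$. So the inequalities $v_Rx+\tau\le0$ are implied by $\Sigma$. Let $\Sigma^+$ be obtained by adding them to $\Sigma$.

**LEMMA 3.3.** *For every instance, $\Sigma^+$ is TDI.*

*Proof.* Let $cx+dt$ be an integer objective function, and take an optimal dual solution for $\Sigma$. It is also optimal for $\Sigma^+$. Let $\alpha_i$ and $\beta_i$ be the total multipliers of the rows $(A_i)$ and $(B_i)$, let $\lambda_i$ be the multiplier of $(L_i)$, and put $\beta=\sum_i\beta_i$. Comparing coefficients of $t$ gives
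$$\beta-\lambda_{q+1}=d_{q+1},\qquad \alpha_i+\beta-\beta_i-\lambda_i=d_i\quad(i\le q).\tag{1}$$
Let $u$ be the contribution of the set rows to the coefficient vector of $x$. Then
$$u\in\sum_{i=1}^q\bigl(\alpha_iP(\mathcal A_i)+\beta_iP(\mathcal B_i)\bigr).\tag{2}$$
The bounds on $x$ supply $c-u$, so the optimal value is
$$\|c-u\|+\sum_{i=1}^{q+1}4mi\,\lambda_i.\tag{3}$$

We first show that all $\lambda_i$ are integers, using complementary slackness. By Lemma 3.2(b), one of $\beta$ and $\lambda_{q+1}$ is zero. By (1) both are integers, and so is $\alpha_i-\beta_i-\lambda_i$ for each $i\le q$.

Suppose that $\lambda_i>0$ for some $i\le q$. Then $\alpha_i=0$ by Lemma 3.2(a), so it suffices to show that $\beta_i$ is an integer. We may assume that $\beta_i>0$. By Lemma 3.2(c), every $j\ne i$ with $\beta_j>0$ has $\alpha_j=\lambda_j=0$, so that $\beta_j$ is an integer. Hence $\beta_i=\beta-\sum_{j\ne i}\beta_j$ is an integer, as required.

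It follows that every $\alpha_i-\beta_i$ is an integer. Put
$$\gamma_i=\min\{\alpha_i,\beta_i\},\qquad \alpha_i'=\alpha_i-\gamma_i,\qquad\beta_i'=\beta_i-\gamma_i.$$
Then $\alpha_i'$ and $\beta_i'$ are nonnegative integers, at least one of which is zero. The $\gamma_i$ may be fractional, but their sum $\gamma=\beta-\sum_i\beta_i'$ is an integer. Since $P(\mathcal A_i)+P(\mathcal B_i)\subseteq[0,2]^E$, (2) gives
$$u\in\sum_{i=1}^q\bigl(\alpha_i'P(\mathcal A_i)+\beta_i'P(\mathcal B_i)\bigr)+\gamma\,[0,2]^E.$$

At most one of the roundable families $\mathcal A_1$ and $\mathcal B_1$ occurs here with a positive coefficient, and all other terms are sums of boxes. By Lemma 2.1 there is a vector $u'$ with $\|c-u'\|\le\|c-u\|$ which is a sum of

- $\alpha_i'$ incidence vectors from $\mathcal A_i$ and $\beta_i'$ incidence vectors from $\mathcal B_i$, for each $i$, and
- $\gamma$ vectors $v\in\{0,1,2\}^E$.

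We build a new dual solution. For each of the incidence vectors, take its set row once. For each of the vectors $v$, take $vx+\tau\le0$, which is either a row of $\Sigma^+$ or, by (∗), the sum of two rows. Keep the multipliers $\lambda_i$, and supply $c-u'$ from the bounds on $x$.

The coefficient of $t_{q+1}$ is $\sum_j\beta_j'+\gamma-\lambda_{q+1}=d_{q+1}$. For $i\le q$ the coefficient of $t_i$ is $\alpha_i'-\beta_i'+\beta-\lambda_i=d_i$. So this is a feasible integer dual solution for $\Sigma^+$, and its value is at most (3). ∎

*Proof of Theorem 3.1.* (a) In the variables $x_e+1$ and $t_i+4mi$, the system is a packing system with right-hand sides $O(n^3)$. Its polytope is integer by Lemma 3.3 and the theorem of Edmonds and Giles.

For minimality we show that each inequality can be violated alone. Let $p$ be the point with $x=0$, $t_1=\dots=t_q=1$ and $t_{q+1}=2-q$. Then
$$ap=1\ \text{ for the coefficient vector } a \text{ of every set row},\qquad c_Rp=2.\tag{4}$$
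Fix a set row $a$, and put $z=(2a-\mathbf 1)-(\|a\|-1)p$. For every set row $a'$ we have $a'z=1-\|a-a'\|$. So for small $\varepsilon>0$ the point $\varepsilon z$ violates only the row $a$.

Next, if $x\in[-1,1]^E$ and all $(L_i)$ are tight, then all set rows hold strictly. Starting from a suitable point of this kind, a small change of one coordinate violates any chosen bound and nothing else.

(b) The inequality $v_Rx+\tau\le0$ is valid and is tight at the origin, so the maximum is $0$. The bounds have positive right-hand sides. Thus the optimal dual solutions are the representations of $c_R$ as a nonnegative combination of set rows.

In an integer representation, the coefficient of $t_{q+1}$ shows that exactly one row $(B_i)$ is used, for a single $i$, with multiplier $1$. The other coefficients of $t$ then show that the only other row used is one row $(A_i)$, with multiplier $1$. Their sets satisfy $\chi^S+\chi^T=v_R$, so $i=1$ by Lemma 2.2. Therefore $S\cap E_1=T\cap E_1=R$ and $S\cap E_0=E_0\setminus T$. As $T$ is a union of blocks, $S$ is a block basis. Conversely, every block basis with $S\cap E_1=R$ gives such a representation.

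(c) If $\Sigma$ is TDI, the instance is complete by (b). If the instance is complete, then by (b) each additional row of $\Sigma^+$ is the sum of two rows of $\Sigma$, and Lemma 3.3 shows that $\Sigma$ is TDI.

(d) It suffices to maximize $x(S)$ over each of the $2q$ families. For subcubes and for unions of blocks this is trivial, and for $\mathcal A_1$ it is done by the greedy algorithm. ∎

## 4. THE COMPLEXITY OF INTEGER DUAL SOLUTIONS

**THEOREM 4.1.** *For each $r\ge1$ there is a family of minimal TDI packing systems in $n=12r+2$ variables, with right-hand sides $O(n^3)$, that has the following property. Suppose that a randomized algorithm makes at most $N$ calls to a separation oracle and, for every system of the family, finds an integer optimal dual solution for the all-ones objective function with probability at least $1/2$. Then*
$$N+1\ge\frac12\binom{2r}{r}=2^{\,n/6-O(\log n)}.$$

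We first recall the matroids of [11, 13]. Let all blocks be pairs, let $1\le h<m/2$, and let $\mathcal U$ be the family of unions of $h$ blocks. Two distinct members of $\mathcal U$ share at most $2h-2$ elements. Consequently, for every $\mathcal K\subseteq\mathcal U$, the $2h$-element sets outside $\mathcal U\setminus\mathcal K$ are the bases of a matroid $M(\mathcal K)$. Its block bases are the members of $\mathcal K$.

The greedy algorithm for $M(\mathcal K)$, with a fixed rule for ties, takes the set $S$ of the $2h$ heaviest elements. If $S\in\mathcal U\setminus\mathcal K$, it exchanges the last of these for the next element in the order. So the oracle of Theorem 3.1(d) answers each call after at most one *test* of the form "is $S\in\mathcal K$?". We use this oracle in Theorems 4.1 and 4.2.

*Proof of Theorem 4.1.* Take $m=4r$, $h=r$ and $E_1=\emptyset$. The family consists of the systems of the matroids $M(\{U\})$ with $U\in\mathcal U$. These instances are complete, and by Theorem 3.1(b) a correct output reveals $U$.

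Choose $U$ uniformly and fix the random bits of the algorithm. Consider the run, stopped if it exceeds $N$ calls, in which every test is answered negatively. It tests at most $N$ sets and names at most one more in its output. If $U$ is none of these sets, then this is the actual run, and it fails. So the probability of success is at most $(N+1)/|\mathcal U|$. ∎

By Theorem 1.1(b), the bound $2^{n/6-O(\log n)}$ persists if the algorithm may also ask for optimal vertices and basic optimal dual solutions. In the other direction, $2^n$ optimizations determine all rows of a minimal packing system, after which Theorem 1.1(a) applies. So for right-hand sides of polynomial length, the oracle complexity is $2^{\Theta(n)}$.

The argument also applies to the question whether the facet inequalities are TDI. The system of $M(\emptyset)$ defines an integer polytope but is not TDI. Distinguishing it from the systems above, with error probability at most $1/3$, takes at least $|\mathcal U|/3$ calls.

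In Theorem 4.1, adding a single redundant row would make the hard objective function trivial. We now show that no short list of rows helps in general, even if the list is prepared with full knowledge of the polytope.

**THEOREM 4.2.** *For each $r\ge1$ there is a family of minimal TDI packing systems in $n=33r+2$ variables, with right-hand sides $O(n^3)$, that has the following property. Attach to each system an arbitrary list of valid integer inequalities, written with fewer than $2^{r-1}$ bits in all. Suppose that a deterministic algorithm, given the list, a separation oracle and any $c\in\{0,1,2\}^n$, finds an integer optimal dual solution for the enlarged system with at most $N$ calls. Then $N+1\ge4^r/6$.*

*Proof.* Let $E_0$ consist of $4r$ pairs and $E_1$ of $r$ pairs, and let $h=2r$. Then $m=10r$ and $q=23r+1$. For each of the $2^r$ sets $R$, choose $U_R\in\mathcal U$ with $U_R\cap E_1=R$. There are at least $\binom{4r}{r}\ge4^r$ choices for each $R$. The family consists of the systems of all the resulting matroids $M(\{U_R\}_R)$. These instances are complete.

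Put $k=2^{r-1}$. Some list is attached to at least a fraction $2^{-k}$ of the family, and we fix such a list. It has fewer than $k$ rows, so there is a collection $\mathcal R$ of $k$ sets $R$ for which $c_R$ is not the coefficient vector of a listed row. By averaging, we can fix $U_R$ for all $R\notin\mathcal R$ so that the list is still attached to at least a fraction $2^{-k}$ of the remaining systems. This leaves at least $(4^r/2)^k$ systems with the fixed list.

For any such system and any $R\in\mathcal R$, the output for $c_R$ reveals $U_R$. Indeed, each row used is tight at the origin. As $\Sigma$ is TDI, the coefficient vector $a$ of such a row is a sum of set rows, and by (4) the number of terms is $ap$. Now $c_Rp=2$, and $c_R$ is not itself listed. So, apart from zero rows, the output uses only set rows or copies of them, and Theorem 3.1(b) applies.

Run the algorithm on $c_R$ for each $R\in\mathcal R$ in a fixed order, and follow each run by a test of the set that it reveals. At most $k(N+1)$ tests are made in all. Record the $k$ positions at which one of the sets $U_R$, $R\in\mathcal R$, is tested for the first time.

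This record determines the answer to each test in turn. The answer is positive exactly when the position is recorded, the set has already tested positive, or the set is one of those fixed above. So the record determines the whole computation, and hence the system. Therefore
$$(4^r/2)^k\le\binom{k(N+1)}{k}\le\bigl(3(N+1)\bigr)^k.\qquad∎$$

We next dispense with oracles.

**THEOREM 4.3.** *Consider the following problem. We are given an explicit linear system whose solution set projects onto a polytope $P$, and we are promised that the minimal system of $P$ is a TDI packing system. We must find an integer optimal dual solution of that packing system for the all-ones objective function. If this can be done in polynomial time, then $\mathrm P=\mathrm{NP}$.*

*Proof.* We use the exact cover problem [12]. Let $F_1,\dots,F_s$ be nonempty sets with union $V$, and put $E=\{(v,j):v\in F_j\}$. Let the bases be the sets containing exactly one element $(v,j)$ for each $v\in V$. Let the blocks be the sets $F_j\times\{j\}$, and let $E_1=\emptyset$. The block bases correspond to the exact covers of $V$.

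For each family $\mathcal A_i$ or $\mathcal B_i$, the maximum of $x(S)$ over the family is a sum of terms of the forms
$$\max_j x_{(v,j)},\qquad \max\{0,\,x(F_j\times\{j\})\},\qquad\max\{0,x_e\},\qquad x_e.$$
Introducing one variable as an upper bound for each of these maxima gives an extended formulation with $O(m)$ inequalities.

If an exact cover exists, then the promise holds, and the output yields an exact cover by Theorem 3.1. So we can decide whether one exists by running the supposed algorithm for its allotted time and checking the result. ∎

A min-max theorem usually concerns a class in which every system is TDI, and then the difficulty can be described exactly. A *polynomial class* assigns to each string $\sigma$ of a polynomially decidable set an integer system defining a full-dimensional polytope. We require that the number of variables can be computed in polynomial time, that each inequality has encoding length polynomial in $|\sigma|$, and that there are polynomial algorithms for separation and for deciding whether a given inequality belongs to the system.

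Recall that TFNP is the class of search problems in which every input has a solution of polynomial length and solutions can be checked in polynomial time [14].

**THEOREM 4.4.** *The following are equivalent.*

(a) *For every polynomial class of TDI systems, integer optimal dual solutions for integer objective functions can be found in polynomial time.*

(b) *For every polynomial class of minimal TDI packing systems, this can be done for the all-ones objective function.*

(c) *Every problem in TFNP can be solved in polynomial time.*

*Proof.* Clearly (a) implies (b).

Assume (b), and take a problem in TFNP. The usual reductions through satisfiability turn each input into an instance of exact cover. This instance has an exact cover, and each exact cover yields a solution of the original problem in polynomial time. The associated systems from the proof of Theorem 4.3 form a polynomial class of minimal packing systems. All of them are TDI by Theorem 3.1(c), and Theorem 3.1(b) gives (c).

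Assume (c). By Cook, Fonlupt and Schrijver [4], an integer TDI system defining a full-dimensional polytope in $\mathbb R^n$ has, for every integer objective function, an integer optimal dual solution with at most $2n-1$ nonzero multipliers. Once its rows are chosen, the multipliers solve an integer program of polynomial size, so they can be taken of polynomial length [17, Chapter 17]. Such a solution, together with an optimal vertex, can be checked in polynomial time. Finding the pair is therefore a problem in TFNP, and (a) follows. ∎

In particular, (b) would imply that $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$ and that integers can be factored in polynomial time.

The construction also applies to the integer decomposition property of Baum and Trotter [1]. A polytope $D$ has this property if, for each positive integer $k$, every integer point of $kD$ is a sum of $k$ integer points of $D$.

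**COROLLARY 4.5.** *For $n=12r+2$ there are 0-1 polytopes $D\subseteq\mathbb R^n$ with the integer decomposition property and with $\mathbf 1\in2D$ for which writing $\mathbf 1$ as a sum of two integer points of $D$ takes $2^{n/6-O(\log n)}$ calls to a linear optimization oracle, even with randomization.*

*Proof.* For a system from Theorem 4.1, let $D$ be the convex hull of the coefficient vectors of the set rows. An integer point of $kD$ is an objective function maximized at the origin. Since $\Sigma$ is TDI, it is a sum of set rows, and by (4) there are exactly $k$ of them. Optimizing over $D$ takes one greedy run and hence at most one test. By Theorem 3.1(b), the vector $\mathbf 1$ lies in $2D$ and its decomposition reveals $U$. The proof of Theorem 4.1 now applies. ∎

These results should be compared with the TDI system that Giles and Pulleyblank construct for an integer polytope defined by integer rows $a_j$. At each vertex it contains every integer vector of the form $\sum_j\mu_ja_j$, where $0\le\mu_j\le1$ and the sum is over the tight rows. Given a basic optimal dual solution $y$, we may use each $a_j$ with multiplier $\lfloor y_j\rfloor$ and the row $\sum_j(y_j-\lfloor y_j\rfloor)a_j$ with multiplier $1$. So for their system, Theorem 1.1(b) does give integer dual solutions. The redundant rows can be unnecessary for the existence of these solutions and yet necessary for finding them efficiently.

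Our polytopes have vertices with polynomially bounded coordinates, but they are not 0-1 polytopes. We do not know whether Theorem 4.1 holds for minimal TDI systems of 0-1 polytopes, or for minimal systems that remain TDI when arbitrary bounds are placed on the variables.
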